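# An Elementary Proof of Relative Error Guarantees for t-Product Based Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors of low tubal rank can be approximated from a few randomly selected slices. The relative error theorem of Tarzanagh and Michailidis quantifies this and underlies their guarantees for the t-CX, t-CUR and CUR t-NN algorithms. Its known proofs import a matrix concentration inequality. We give a short proof that imports none. It deletes one slice from the sample and compares two scalar functions by Hölder's inequality, working directly with sampling without replacement. For each fixed number of frontal slices, we recover the theorem with a smaller sample size. We also determine the dependence on that number, which the original statement omits and which cannot be removed. The t-CX and t-CUR guarantees follow. The CUR t-NN error bound is false as printed, and we prove a corrected version with the same constant.

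## 1. Introduction

Third order tensors are a natural format for videos, image collections and other data with one ordered mode. The t-product [7] treats such a tensor as a matrix whose entries are tubes, multiplied by circular convolution. Projections, pseudoinverses and the singular value decomposition all extend to this setting.

### 1.1. Approximation from sampled slices

Let $\mathcal A,\mathcal L\in\mathbb R^{n_1\times n_2\times n_3}$, where $\mathcal L=\mathcal U*\Sigma*\mathcal V^\top$ has tubal rank $r$. Put $\varrho=r\mu_0(\mathcal V)/n_3$, with $\mu_0$ the coherence recalled in Section 2. Let $S$ consist of $c$ lateral indices drawn uniformly without replacement. The main approximation theorem of Tarzanagh and Michailidis [12, Theorem 3.7] states that $c=O(\varrho\log(\varrho)/\epsilon^2)$ suffices for

$$
\|\mathcal A-\mathcal A_{:S}*\mathcal L_{:S}^\dagger*\mathcal L\|_F\le(1+\epsilon)\|\mathcal A-\mathcal A*\mathcal L^\dagger*\mathcal L\|_F \tag{1.1}
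$$

to hold with probability at least $0.85$. Their Corollaries 3.8 and 3.10 and the error bound in their Theorem 4.2 are deduced from it.

### 1.2. Main contributions

- We prove (1.1) from first principles in Appendices A.1 and A.2. Beyond calculus and basic linear algebra, the proof uses the scalar inequalities of Hölder and Markov, and the fact that adding a positive semidefinite matrix cannot decrease eigenvalues.
- For fixed $n_3$, our sample size is $O(\varrho\log(2\varrho)+\varrho/\epsilon)$. This gives the full theorem when its implied constant may depend on $n_3$. With a constant independent of $n_3$ the theorem is false, and our dependence on $n_3$ has the optimal order (Section 5.1).
- We deduce the t-CX and t-CUR bounds and a corrected CUR t-NN guarantee. Section 4 lists the corrections.

### 1.3. Related work on randomized regression and matrix concentration

The matrix form of (1.1) is due to Drineas, Mahoney and Muthukrishnan [2] for leverage score sampling, and to Mackey, Talwalkar and Jordan [9] for uniform sampling. The simplest earlier argument known to us has three parts:

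1. a least squares identity and a variance computation [3, 16];
2. a matrix Chernoff bound, proved through the Golden–Thompson inequality [1, 10] or Lieb's concavity theorem [13];
3. a transfer from independent sampling to sampling without replacement [5].

We keep the first part, which is elementary, and write it out in full. It is also the source of the improvement from $\epsilon^{-2}$ to $\epsilon^{-1}$ [3, 16]. Our contribution is to replace the other two parts by the calculation in Appendix A.1. The resulting inequality, Lemma 3.1, is known, even without its factor 2 [5, 13]. We have not seen this proof of it.

The calculation has precedents. Relating the derivative of a moment generating function to a distinguished summand is the scalar size bias method [4]. Differential inequalities for trace moment generating functions appear in [8], through exchangeable pairs and a mean value trace inequality, and in [15], through Stahl's theorem. An elementary treatment of independent sums, through symmetrization and a matrix Khintchine inequality, is given in [14]. Here the summands have rank one, so the only noncommutative expression factors into two scalars.

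For tensors, Su, You, Cai and Huang [11] impose coherence at each frequency, as we do, and prove exact t-CUR recovery in the noiseless case. Perturbation bounds for matrix CUR, in the spirit of Section 4, appear in [6].

Section 2 fixes notation, and Sections 3 and 4 state the results. Section 5 contains the counterexamples and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Mathematical preliminaries

**Indexing.** We write $\mathcal X_{:S}$ for the lateral slices of $\mathcal X$ indexed by $S$, and $\mathcal X_{T:}$ for the horizontal slices indexed by $T$. The same notation selects columns and rows of matrices. Selection is performed before transposition or pseudoinversion. If a required sample size exceeds the number of slices, all slices are taken.

**Operators.** Let $\hat X_k$ be the $k$-th frontal slice of the discrete Fourier transform of $\mathcal X$ along its third mode. On these matrices, the operations $*$, $\top$ and $\dagger$ act as the matrix product, the conjugate transpose $H$, and the Moore–Penrose inverse. Slice selection commutes with the transform.

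**Norms.** We have $\|\mathcal X\|_F^2=n_3^{-1}\sum_k\|\hat X_k\|_F^2$ and $\|\mathcal X\|=\max_k\|\hat X_k\|_2$.

### 2.1. Tensor rank and coherence

The tubal rank of $\mathcal L$ is $r=\max_k\operatorname{rank}\hat L_k$. A skinny t-SVD $\mathcal L=\mathcal U*\Sigma*\mathcal V^\top$ consists of an SVD of each $\hat L_k$, in which $\hat U_k$ and $\hat V_k$ have $r$ orthonormal columns.

**Definition 2.1 (Tensor coherence [12]).** Set
$$
\mu_0(\mathcal V)=\frac{n_2n_3}{r}\max_i\|\mathcal V_{i::}\|_F^2,\qquad
\mu_1(\mathcal L)=\frac{n_1n_2n_3^2}{r}\|\mathcal U*\mathcal V^\top\|_\infty^2,
$$
and define $\mu_0(\mathcal U)$ likewise, with $n_1$ in place of $n_2$. A tensor of tubal rank $r$ is $(\mu,r)$-coherent if it has a skinny t-SVD for which all three quantities are at most $\mu$.

**Definition 2.2 (Coherence by frequency).** For a tensor $\mathcal X$ with $n$ horizontal slices, set
$$
\nu(\mathcal X)=n\max_{i,k}(\hat X_k\hat X_k^\dagger)_{ii}.
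$$

If the columns of $Q$ are an orthonormal basis for the range of $\hat X_k$, then every row of $Q$ has squared norm at most $\nu(\mathcal X)/n$. The parameter $\varrho$ averages the squared row norms of $\hat V_k$ over $k$, whereas $\nu(\mathcal V)$ takes their maximum. Hence

$$
r\le\varrho\le\nu(\mathcal V)\le n_3\varrho,\qquad \nu(\mathcal L^\top)\le\nu(\mathcal V). \tag{2.1}
$$

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

## 3. Tensor low rank approximation from sampled slices

### 3.1. Slice-based tensor regression

The following lemma shows that a uniform sample retains every direction of an incoherent subspace.

**Lemma 3.1.** *Let $Q\in\mathbb C^{n\times d}$ have orthonormal columns and rows of squared norm at most $\nu/n$. Let $S$ be a uniform $c$-subset of $[n]$. Then, for $0<\theta<1$,*
$$
\Pr\{\lambda_{\min}(Q_{S:}^HQ_{S:})\le(1-\theta)c/n\}\le2d\,e^{-\theta^2c/(2\nu)}.
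$$

Together with a variance computation, it yields the main theorem.

**Theorem 3.2.** *Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$. Let $\mathcal L\in\mathbb R^{n_0\times n_2\times n_3}$ have tubal rank $r\ge1$, and put $\nu=\nu(\mathcal L^\top)$. If $S$ is a uniform $c$-subset of $[n_2]$ and*

$$
c\ge4\nu\max\Big\{2\log\frac{4rn_3}{\delta},\ \frac1{\epsilon\delta}\Big\}, \tag{3.1}
$$

*then (1.1) holds with probability at least $1-\delta$.*

Take $n_0=n_1$ and $\delta=0.15$. By (2.1), a sample of size
$$
c=O\big(n_3\varrho\,(\log(2n_3\varrho)+1/\epsilon)\big)
$$
suffices. This is [12, Theorem 3.7], with better dependence on $\epsilon$ and explicit dependence on $n_3$.

**Remark 3.3.** The proof also covers leverage score sampling. Suppose $p_i\ge\beta\|\hat{\mathcal V}_{i::}\|_F^2/(rn_3)$. Keep slice $i$ independently with probability $\pi_i=\min\{1,cp_i\}$, and rescale it by $\pi_i^{-1/2}$. Then Theorem 3.2 holds for the rescaled sample with $\nu=rn_3/\beta$.

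### 3.2. Slice-based t-CX and t-CUR decompositions

Let $n_0=n_1$ and $t=\lceil\log(1/\delta)\rceil$. Write $c_\epsilon(\mathcal L)$ for the least integer satisfying (3.1) with failure probability $1/3$, and set $c_\epsilon(0)=1$.

**Corollary 3.4 (t-CX).** *Let $\mathcal C=\mathcal A_{:S}$, where $S$ is uniform of size $c\ge t\,c_\epsilon(\mathcal L)$. With probability at least $1-\delta$,*
$$
\|\mathcal A-\mathcal C*\mathcal C^\dagger*\mathcal A\|_F\le(1+\epsilon)\|\mathcal A-\mathcal L\|_F.
$$

As in the proof of [12, Corollary 3.10], the t-CUR bound uses repeated trials.

**Corollary 3.5 (t-CUR).** *Given this $\mathcal C$, draw $t$ independent uniform subsets $T\subseteq[n_1]$ of size $c_\epsilon(\mathcal C^\top)$. With probability at least $1-2\delta$, the best of them satisfies*
$$
\|\mathcal A-\mathcal C*\mathcal C_{T:}^\dagger*\mathcal A_{T:}\|_F\le(1+\epsilon)^2\|\mathcal A-\mathcal L\|_F.
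$$

Replacing $(\epsilon,\delta)$ by $(\epsilon/3,\delta/2)$ gives the factor $1+\epsilon$ with probability $1-\delta$.

## 4. Guarantees for tensor completion and robust factorization

The CUR t-NN algorithm estimates a fixed tensor $\mathcal L^\star=\mathcal U*\Sigma*\mathcal V^\top$ from two subproblems. With uniform sampling, as in the analysis of [12], it proceeds as follows.

1. Draw a uniform $c$-subset $S$ and compute an estimate $\tilde{\mathcal C}$ of $\mathcal C^\star=\mathcal L^\star_{:S}$.
2. Given $S$ and $\tilde{\mathcal C}$, draw a uniform $l$-subset $T$ and compute an estimate $\tilde{\mathcal R}$ of $\mathcal R^\star=\mathcal L^\star_{T:}$.
3. Return $\tilde{\mathcal L}=\tilde{\mathcal C}*\tilde{\mathcal C}_{T:}^\dagger*\tilde{\mathcal R}$.

In [12] the estimates come from nuclear norm minimization. Here they may be arbitrary.

**Theorem 4.1.** *Let $\mathcal L^\star$ be $(\mu,r)$-coherent, and suppose that*
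$$
c\ge\frac{8\nu(\mathcal V)}{\epsilon^2}\log\frac{8rn_3}{\delta},\qquad
l\ge8\max\{\nu(\mathcal U),\nu(\tilde{\mathcal C})\}\,\max\Big\{\frac1{\epsilon^2}\log\frac{16cn_3}{\delta},\ \frac4\delta\Big\}.
$$
*With probability at least $1-\delta$, both $\mathcal C^\star$ and $\mathcal R^\star$ are $\big(\frac{r\mu^2}{1-\epsilon/2},r\big)$-coherent, and*

$$
\|\mathcal L^\star-\tilde{\mathcal L}\|_F\le(2+\epsilon)\sqrt{\frac{n_2}{c}\|\mathcal C^\star-\tilde{\mathcal C}\|_F^2+\frac{n_1}{l}\|\mathcal R^\star-\tilde{\mathcal R}\|_F^2}. \tag{4.1}
$$

Apart from the dependence on $n_3$, this differs from [12, Theorem 4.2] in three ways.

- The weights $n_2/c$ and $n_1/l$ are absent there. They amount to the usual rescaling of sampled slices, and the bound is false without them (Section 5.2).
- Our $l$ grows like $1/\delta$ rather than $\log(1/\delta)$. This is necessary for arbitrary estimates (Section 5.3).
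- The coherence of $\tilde{\mathcal C}$ appears explicitly. It is implicit in the proof in [12], which applies the t-CUR bound to a tensor whose sampled lateral slices are $\tilde{\mathcal C}$.

## 5. Examples

### 5.1. Dependence on the number of frontal slices

Let $n_1=1$, $n_2=qb$ and $n_3=2q$. Split the lateral indices into $q$ blocks of size $b$. Split the frequencies $0,\dots,2q-1$ into the $q$ pairs $\{0,q\}$ and $\{k,2q-k\}$ for $1\le k<q$. At both frequencies of the $j$-th pair, let $\hat L_k$ be the indicator row of the $j$-th block. Then $\mathcal L$ is real, $r=\varrho=1$, and $\nu(\mathcal L^\top)=q$.

For $\mathcal A=\mathcal L$, the right side of (1.1) vanishes. The left side vanishes only if $S$ meets every block, which requires $c\ge n_3/2$. Thus no sample size depending only on $\varrho$ and $\epsilon$ suffices. As $b\to\infty$, this becomes the coupon collector problem, so success with probability $0.85$ requires $c=\Omega(n_3\log n_3)$. This matches (3.1).

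### 5.2. Necessity of rescaling

Let $n_3=1$, and let the data $X=L^\star$ be the $n\times n$ matrix of ones. All leverage scores are equal, and the sample sizes $c,l$ prescribed in [12] do not depend on $n$. Take $n>9(c+l)$ and consider the robust factorization objective $\|L\|_*+\lambda\|X-L\|_1$ with $\lambda=2/n$.

Since $\|L\|_*\ge\langle L,X/n\rangle\ge n-\|X-L\|_1/n$, the full problem has the unique solution $L^\star$. Every nonzero $n\times c$ matrix, however, satisfies
$$
\|L\|_*\ge\|L\|_F\ge\|L\|_1/\sqrt{nc}>\lambda\|L\|_1.
$$
The lateral subproblem therefore has the unique solution $\tilde C=0$. Likewise $\tilde R=0$, and so $\tilde L=0$. The bound without weights would give $n\le3\sqrt{n(c+l)}$, which is false.

### 5.3. Dependence on the failure probability

Let $n_3=1$ and $n_1=3(l+3)^2$, and let $L^\star$ be the matrix of ones. Take $\tilde R=R^\star$, and obtain $\tilde C$ by doubling the first row of $C^\star$. Then $\nu(\tilde C)\le4$, and the squared right side of (4.1) is at most $9n_2$.

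If $1\in T$, every entry of $\tilde L$ outside its first row equals $(l+1)/(l+3)$. The squared error is then at least $4n_2(n_1-1)/(l+3)^2>9n_2$. This event has probability $l/n_1\ge1/(48l)$, so $l\ge1/(48\delta)$ is necessary.

## 6. Conclusion

The relative error theorem for sampled slices follows from a scalar comparison under deletion of one sample and a variance computation. The same two estimates give the t-CX and t-CUR bounds and the corrected CUR t-NN guarantee.

## Appendix

### A.1. Proof of Lemma 3.1

Put $N=n/\nu$ and $m=c/\nu$. Summing the squared row norms of $Q$ gives $\nu\ge d\ge1$, so $m\le n$. The columns $a_i$ of $\sqrt N\,Q^H$ satisfy $\|a_i\|\le1$ and $\sum_i a_ia_i^H=NI$. Choose $j$ uniformly from $S$, write $a=a_j$, and set
$$
G=\sum_{i\in S}a_ia_i^H,\qquad G_-=G-aa^H,\qquad
\psi(s)=a^He^{-sG}a,\qquad\varphi(s)=a^He^{-sG_-}a.
$$

*Deleting one sample.* Let $0<s<1$. The function $u\mapsto a^He^{-(s-u)G_-}e^{-uG}a$ has derivative $-\varphi(s-u)\psi(u)$. Each of $\varphi,\psi$ has the form $f(s)=\sum_hw_he^{-s\lambda_h}$ with $w_h\ge0$ and $\sum_hw_h\le1$. Hölder's inequality therefore gives $f(u)\le f(s)^{u/s}$ for $0<u<s$, and so
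$$
\varphi(s)-\psi(s)=\int_0^s\varphi(s-u)\psi(u)\,du\le s\max\{\varphi(s),\psi(s)\}.
$$
Whichever of the two values is larger, it follows that

$$
\psi(s)\ge(1-s)\varphi(s). \tag{A.1}
$$

*Averaging.* Let $F(s)=\mathbf E\operatorname{tr}e^{-sG}$, so that $-F'(s)=\mathbf E\operatorname{tr}(Ge^{-sG})=c\,\mathbf E\psi(s)$. Given $S\setminus\{j\}$, the index $j$ is uniform among the other $n-c+1$ indices, whose outer products sum to $NI-G_-$. Hence
$$
(n-c+1)\,\mathbf E\varphi(s)=\mathbf E\operatorname{tr}\big[(NI-G_-)e^{-sG_-}\big]
\ge\mathbf E\operatorname{tr}\big[(NI-G)e^{-sG}\big]=NF(s)-c\,\mathbf E\psi(s).
$$
The inequality holds eigenvalue by eigenvalue, because $0\preceq G_-\preceq G\preceq NI$ and $(N-x)e^{-sx}$ decreases on $[0,N]$. With (A.1), this gives $(1-s)NF(s)\le(n+1)\mathbf E\psi(s)$. Therefore
$$
-\frac{F'(s)}{F(s)}\ge(1-s)\frac{mn}{n+1}\ge(1-s)(m-1).
$$
Integrating from $F(0)=d$ yields $F(\theta)\le\sqrt e\,d\,e^{-m(\theta-\theta^2/2)}$. By Markov's inequality,
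$$
\Pr\{\lambda_{\min}(G)\le(1-\theta)m\}\le e^{\theta(1-\theta)m}F(\theta)\le2d\,e^{-m\theta^2/2}.
$$
Since $G=NQ_{S:}^HQ_{S:}$, this is the claim. ∎

### A.2. Proof of Theorem 3.2

Let $\mathcal E=\mathcal A-\mathcal A*\mathcal L^\dagger*\mathcal L$. Fix a frequency, and write $A,L,E$ for the corresponding matrices. If $L=0$, the error at this frequency is $E$, and we set $Z=0$ below. Otherwise, factor $L=BQ^H$, where $B$ has full column rank and $Q$ has orthonormal columns. Put
$$
M=Q_{S:}^HQ_{S:},\qquad Z=E_{:S}Q_{S:}.
$$
If $M$ is invertible, then $L_{:S}=BQ_{S:}^H$ is a full rank factorization, so

$$
L_{:S}^\dagger L=Q_{S:}M^{-1}Q^H. \tag{A.2}
$$

Since $A=AQQ^H+E$ and $EQ=0$, we obtain

$$
\|A-A_{:S}L_{:S}^\dagger L\|_F^2=\|E-ZM^{-1}Q^H\|_F^2=\|E\|_F^2+\|ZM^{-1}\|_F^2. \tag{A.3}
$$

Now $Z=\sum_{i\in S}Y_i$, where $Y_i=E_{:i}Q_{i:}$ and $\sum_iY_i=EQ=0$. Thus $\sum_{i\ne j}\langle Y_i,Y_j\rangle=-\sum_i\|Y_i\|_F^2\le0$. All pairs of indices are equally likely to be sampled, so

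$$
\mathbf E\|Z\|_F^2\le\frac c{n_2}\sum_i\|Y_i\|_F^2\le\frac{c\nu}{n_2^2}\|E\|_F^2. \tag{A.4}
$$

Restore the frequency index $k$. By Lemma 3.1 with $\theta=1/2$, every $M_k$ satisfies $M_k\succeq\frac{c}{2n_2}I$, except with total probability at most $2rn_3e^{-c/(8\nu)}\le\delta/2$. By (A.4) and Markov's inequality,
$$
\frac1{n_3}\sum_k\|Z_k\|_F^2\le\frac{2c\nu}{\delta n_2^2}\|\mathcal E\|_F^2,
$$
except with probability at most $\delta/2$. When both events hold, averaging (A.3) over $k$ gives
$$
\|\mathcal A-\mathcal A_{:S}*\mathcal L_{:S}^\dagger*\mathcal L\|_F^2\le\Big(1+\frac{8\nu}{c\delta}\Big)\|\mathcal E\|_F^2\le(1+2\epsilon)\|\mathcal E\|_F^2.
$$
Taking square roots proves (1.1). ∎

### A.3. Proof of Remark 3.3

Here $\|Q_{i:}\|^2\le\nu p_i$, so indices with $p_i=0$ may be ignored. Put $m=c/\nu$ and $a_i=\sqrt{m/\pi_i}\,Q_{i:}^H$, and define $G$ and $F$ as in A.1. Then $\sum_i\pi_ia_ia_i^H=mI$. Each index either is always selected or has $\|a_i\|\le1$. Independence and (A.1) therefore give
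$$
-F'(s)=\sum_i\pi_i\,\mathbf E[a_i^He^{-sG}a_i\mid i\in S]\ge(1-s)\sum_i\pi_i\,\mathbf E[a_i^He^{-sG}a_i]=(1-s)mF(s).
$$
As in A.1, the rescaled Gram matrix $M=G/m$ satisfies $M\succeq I/2$, except with probability at most $de^{-m/8}$. Identity (A.3) holds with $Z=\sum_{i\in S}Y_i/\pi_i$, and
$$
\mathbf E\|Z\|_F^2=\sum_i(\pi_i^{-1}-1)\|Y_i\|_F^2\le\frac{\nu}{c}\|E\|_F^2.
$$
The union bound and Markov's inequality give the same factor $1+8\nu/(c\delta)$ as in A.2. ∎

### A.4. Proof of Corollaries 3.4 and 3.5

Generate $S$ by drawing $t$ independent uniform sets of size $c_\epsilon(\mathcal L)$ and enlarging their union at random to size $c$. By symmetry, $S$ is uniform. With probability at least $1-3^{-t}\ge1-\delta$, one of the $t$ sets satisfies (1.1). The orthogonal projection $\mathcal C*\mathcal C^\dagger*\mathcal A$ is at least as accurate as the approximation from that set. Corollary 3.4 now follows from
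$$
\|\mathcal A-\mathcal A*\mathcal L^\dagger*\mathcal L\|_F=\|(\mathcal A-\mathcal L)*(\mathcal I-\mathcal L^\dagger*\mathcal L)\|_F\le\|\mathcal A-\mathcal L\|_F.
$$

Next, condition on $\mathcal C$ and apply Theorem 3.2 to $(\mathcal A^\top,\mathcal C^\top)$. With probability at least $2/3$, a given draw $T$ satisfies

$$
\|\mathcal A-\mathcal C*\mathcal C_{T:}^\dagger*\mathcal A_{T:}\|_F\le(1+\epsilon)\|\mathcal A-\mathcal C*\mathcal C^\dagger*\mathcal A\|_F. \tag{A.5}
$$

This is trivial if $\mathcal C=0$. All $t$ draws fail with probability at most $\delta$, which proves Corollary 3.5. ∎

### A.5. Proof of Theorem 4.1

Put $\gamma=1-\epsilon/2$ and $\mathcal P=\tilde{\mathcal C}*\tilde{\mathcal C}_{T:}^\dagger$. Each of the following events fails with probability at most $\delta/4$.

1. Every Fourier slice of $\mathcal M=\mathcal V_{S:}^\top*\mathcal V_{S:}$ is at least $(\gamma c/n_2)I$.
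2. Every Fourier slice of $\mathcal U_{T:}^\top*\mathcal U_{T:}$ is at least $(\gamma l/n_1)I$.
3. $\|\mathcal P\|^2\le n_1/(\gamma l)$.
4. $\|\mathcal L^\star-\mathcal P*\mathcal R^\star\|_F\le\frac32\|\mathcal L^\star-\tilde{\mathcal C}*\tilde{\mathcal C}^\dagger*\mathcal L^\star\|_F$.

For events 2–4 we condition on $S$ and $\tilde{\mathcal C}$. Events 1 and 2 follow from Lemma 3.1 with $\theta=\epsilon/2$, using $r\le c$. For event 3, apply the lemma to orthonormal bases for the ranges of the Fourier slices of $\tilde{\mathcal C}$. Then use the transpose of (A.2), together with $\|Q_{T:}M^{-1}Q^H\|_2^2=1/\lambda_{\min}(M)$ for $M=Q_{T:}^HQ_{T:}$. Event 4 is Theorem 3.2 in the transposed form (A.5), with accuracy $1/2$ and failure probability $\delta/4$. Assume that all four events hold.

*Error bound.* Let $x^2$ and $y^2$ be the two terms under the root in (4.1). The tensor $\mathcal K=\mathcal V_{S:}*\mathcal M^{-1}*\mathcal V^\top$ satisfies $\mathcal C^\star*\mathcal K=\mathcal L^\star$ and $\|\mathcal K\|^2\le n_2/(\gamma c)$. Hence
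$$
\|\mathcal L^\star-\tilde{\mathcal C}*\tilde{\mathcal C}^\dagger*\mathcal L^\star\|_F\le\|\mathcal L^\star-\tilde{\mathcal C}*\mathcal K\|_F=\|(\mathcal C^\star-\tilde{\mathcal C})*\mathcal K\|_F\le x/\sqrt\gamma.
$$
By events 3 and 4, the Cauchy–Schwarz inequality, and $\gamma^{-1/2}\le1+\epsilon/2$,
$$
\|\mathcal L^\star-\tilde{\mathcal L}\|_F\le\|\mathcal L^\star-\mathcal P*\mathcal R^\star\|_F+\|\mathcal P*(\mathcal R^\star-\tilde{\mathcal R})\|_F\le\frac{\frac32x+y}{\sqrt\gamma}\le(2+\epsilon)\sqrt{x^2+y^2}.
$$

*Coherence.* Set $\mathcal V'=\mathcal V_{S:}*\mathcal M^{-1/2}$, with the root taken at each frequency. Then $\mathcal V'^\top*\mathcal V'=\mathcal I$, and event 1 gives $\mu_0(\mathcal V')\le\mu/\gamma$. Moreover,
$$
\mathcal C^\star=\mathcal U*(\Sigma*\mathcal M^{1/2})*\mathcal V'^\top
$$
has tubal rank $r$. A t-SVD of the middle factor turns this into a skinny t-SVD of $\mathcal C^\star$, with singular tensors $\mathcal U''$ and $\mathcal V''$. These are right orthogonal multiples of $\mathcal U$ and $\mathcal V'$, so $\mu_0(\mathcal U'')\le\mu$ and $\mu_0(\mathcal V'')\le\mu/\gamma$.

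Each entry of $\mathcal U''*\mathcal V''^\top$ is the inner product of a horizontal slice of $\mathcal U''$ with a cyclic shift of a horizontal slice of $\mathcal V''$. The Cauchy–Schwarz inequality gives
$$
\mu_1(\mathcal C^\star)\le r\mu_0(\mathcal U'')\mu_0(\mathcal V'')\le r\mu^2/\gamma.
$$
Since $\mu\ge1$, all three coherence parameters are at most $r\mu^2/\gamma$. The transposed argument, using event 2, applies to $\mathcal R^\star$. ∎

## References

[1] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory, 48 (2002).

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, *Relative-error CUR matrix decompositions*, SIAM J. Matrix Anal. Appl., 30 (2008).

[3] P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarlós, *Faster least squares approximation*, Numer. Math., 117 (2011).

[4] S. Ghosh and L. Goldstein, *Concentration of measures via size-biased couplings*, Probab. Theory Related Fields, 149 (2011).

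[5] D. Gross and V. Nesme, *Note on sampling without replacing from a finite collection of matrices*, arXiv:1001.2738.

[6] K. Hamm and L. Huang, *Perturbations of CUR decompositions*, SIAM J. Matrix Anal. Appl., 42 (2021).

[7] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011).

[8] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, *Matrix concentration inequalities via the method of exchangeable pairs*, Ann. Probab., 42 (2014).

[9] L. Mackey, A. Talwalkar, and M. I. Jordan, *Distributed matrix completion and robust factorization*, J. Mach. Learn. Res., 16 (2015); arXiv:1107.0789.

[10] R. I. Oliveira, *Sums of random Hermitian matrices and an inequality by Rudelson*, Electron. Commun. Probab., 15 (2010).

[11] B. Su, J. You, H. Cai, and L. Huang, *Guaranteed sampling flexibility for low-tubal-rank tensor completion*, arXiv:2406.11092.

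[12] D. A. Tarzanagh and G. Michailidis, *Fast randomized algorithms for t-product based tensor operations and decompositions with applications to imaging data*, SIAM J. Imaging Sci., 11 (2018); arXiv:1704.04362.

[13] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[14] J. A. Tropp, *The expected norm of a sum of independent random matrices: An elementary approach*, arXiv:1506.04711.

[15] J. A. Tropp, *Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix*, arXiv:2501.16578.

[16] S. Wang, *Sharpened error bounds for random sampling based $\ell_2$ regression*, arXiv:1403.7737.
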